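# Safe Active Dynamics Learning from Near Misses: A Small-Gain Threshold and the Exact Price of a Joint Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with uncertain dynamics may have to experiment before it can reach its goal, and a joint chance constraint charges the risk of every experiment to one budget $\delta$. We determine how the time needed depends on $\delta$, for nonlinear systems with Gaussian disturbances whose unknown part is linear in given features. The answer is governed by the loop gain $\kappa$ of the model error. Suppose that a perfectly informed controller could approach the goal through gradually bolder plans of sufficiently small risk. If $\kappa<1$, a sequential exploration-exploitation algorithm completes the task in time polylogarithmic in $1/\delta$. If $\kappa>1$, it takes time at most $\delta^{-\gamma-o(1)}$, where
$$\gamma=\frac{1}{\kappa\operatorname{arcoth}\kappa-1},$$
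and no controller, including an optimal dual controller, has a smaller worst-case exponent. The guarantee holds along a single trajectory and is polynomial in the planning horizon. We also show that planning with robust tubes can take time exponential in the horizon. The main tool is a sharp inequality that bounds the probability of an accident by a power of the probability of a near miss.

## I. Introduction

A robot that has just picked up an unknown payload may be unable to certify any trajectory to its destination. It must first learn, and learning carries risk of its own. Lew, Sharma, Harrison, Bylard and Pavone [1] formalized this problem with a *joint* chance constraint: the whole mission, exploration included, may fail with probability at most $\delta$. Their algorithm SEELS alternates between exploration and attempts to plan to the goal. They proved it safe, and proved that it reaches the goal *if* the planning problem eventually becomes feasible. They left open how long the task takes, and how much is lost relative to a dual controller, which explores and exploits simultaneously.

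Confidence sets suggest that reliability should be cheap, since their squared radius grows like $\log(1/\delta)$. We show that this fails in general, for the following reason. A rare disturbance can carry the robot into a region where its model is wrong, and the model error can then carry it further in. Such events are dangerous, but they may also be the only source of information about that region. The robot has to learn from the mild ones, the *near misses*, before a severe one occurs.

Let $\kappa$ be the gain from disturbances to the size of the model error along a trajectory. For $\kappa>1$ define
$$\chi=\kappa\operatorname{arcoth}\kappa=\frac\kappa2\log\frac{\kappa+1}{\kappa-1},\qquad \gamma=\frac1{\chi-1},\tag{1}$$
and for $0<\kappa<1$ put $\chi=\infty$ and $\gamma=0$. We prove that if near misses have probability $p$, then accidents have probability at most about $p^\chi$. Waiting for a near miss takes $1/p$ trials and so accumulates risk $p^{\chi-1}$. Equating this risk with $\delta$ gives the time $\delta^{-\gamma}$. The exponent is about $1.5$ at $\kappa=1.1$ and $10.1$ at $\kappa=2$, and it grows like $3\kappa^2$.

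**Contributions:**

- *A near-miss inequality.* Theorem 1 relates accidents to near misses, with constants that do not depend on the horizon or the dimension. The gain is that of the loop closed around the planner's model. The true closed loop may be unstable.
- *Time to complete the task.* Theorem 2 gives a sequential algorithm that meets the joint chance constraint in polylogarithmic time for $\kappa<1$, and in time $\delta^{-\gamma-o(1)}$ for $\kappa>1$.
- *Optimality.* Theorem 3 shows that no controller improves $\gamma$. Separating exploration from exploitation therefore loses nothing in the worst-case exponent. Even for constant $\delta$, a model with $d$ parameters can require $d^{\gamma-o(1)}$ trials.
- *The cost of robust tubes.* Proposition 1 gives a problem with bounded disturbances on which our algorithm takes time polynomial in the horizon and SEELS takes exponential time.

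**Organization:** Section II reviews earlier work and Section III states the problem. Section IV gives the statistical tools, Section V the algorithm and its guarantee, and Section VI the lower bounds. Section VII concludes, and the Appendix contains two technical proofs.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|a\|_\Lambda^2=a^\top\Lambda a$, and $a_+=\max(a,0)$. The letter $C$ denotes an absolute constant and $C_\kappa$ a constant depending only on $\kappa$. Both may change from line to line. All maps and selections are assumed measurable.

## II. Related Work

**Robust planning with confidence sets:** Koller et al. [7] and SEELS [1] execute plans that are safe for all plausible models. The closest earlier completion guarantee is due to Prajapat, Köhler, Zeilinger and Krause [2]. They prove that a connected set of safe policies is explored in finite time, without resets, under a joint constraint. Their noise is bounded, their tolerance must exceed a multiple of the noise bound, and their constants contain Lipschitz constants raised to the power of the horizon. We borrow two ideas from this line of work, which goes back to [8]: expansion along connected policies, and counting informative events by a determinant. Boca de Giuli et al. [3] prove finite exploration for last-layer models in which only the output is uncertain, so that errors do not feed back into the state.

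**Constraints imposed episode by episode:** ActSafe [4] and its sampling-based successor [5] treat Gaussian disturbances and constrain the expected cost of each episode. This does not give a joint constraint. A mission with $J$ episodes would need a tolerance of order $\delta/J$, while the bound of [4] requires $J$ to exceed the inverse square of the tolerance.

**Fundamental limits:** Saligrama [6] proves regret lower bounds when only a bounded amount of information is available before an irreversible commitment. In our examples the task can be learned safely, and the question is how quickly. The condition $\kappa<1$ is the small-gain condition of Zames [9]. Xie and Guo [10] found a critical Lipschitz constant for the different problem of adaptive stabilization.

**Techniques:** Extrapolating from near misses to accidents is an established heuristic in safety validation [11]. Changes of Gaussian measure were used for nonlinear dynamics learning in [12]. We combine Gaussian isoperimetry [14], [15] with Föllmer's representation of entropy [16], [17], which Eldan and Lee [18] applied to another tail problem. To our knowledge, Theorem 1 and the exponent (1) are new.

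## III. Problem Formulation

Consider the system
$$x_{t+1}=h(x_t,u_t)+G\big(\Phi(x_t,u_t)\theta^*+\epsilon_t\big),\qquad x_0=x(0),\tag{2}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathcal U$, and independent $\epsilon_t\sim\mathcal N(0,I_q)$. The function $h$, the features $\Phi(x,u)\in\mathbb R^{q\times d}$ and the matrix $G$ are known. The matrix $G$ has full column rank, so $y_t=\Phi(x_t,u_t)\theta^*+\epsilon_t$ is observed. The unknown $\theta^*$ lies in a known set $\Theta\subseteq\{|\theta|\le B\}$, and $\|\Phi(x,u)\|_{\rm op}\le F$.

A diagonal $G$ and a block-diagonal $\Phi$ give the last-layer model of [1], with the Gaussian likelihood on which it is trained. One may take $\Theta$ to be a credible set of the meta-learned prior.

A *controller* is any causal, possibly randomized, rule for choosing inputs and a stopping time $\tau$. We study the minimum-time version of the problem in [1].

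**Chance-constrained problem.** Find a controller, with $T$ as small as possible, such that
$$\mathbb P\Big(\tau\le T\ \wedge\ x_\tau\in\mathcal X_{\rm goal}\ \wedge\ \bigwedge_{t\le\tau}x_t\in\mathcal X_{\rm free}\Big)\ge1-\delta.\tag{3}$$

Throughout, $0<\delta\le1/2$. We fix a horizon $N$, a small risk level $\rho$, and a set $\mathcal X_0\subseteq\mathcal X_{\rm free}$ containing $x(0)$.

**Assumption 1 (Regulator).** There is a known feedback law $\pi^\circ$ such that, for every $\theta\in\Theta$ and every initial state in $\mathcal X_0$:

1. with probability at least $1-\rho$, $N$ steps of $\pi^\circ$ stay in $\mathcal X_{\rm free}$ and end in $\mathcal X_0$;
2. the law of the final state is within $\rho$, in total variation, of the law obtained from $x(0)$.

The first item is a probabilistic form of the invariant set of [1]. The second replaces resets. It holds for $N$ of order $\log(1/\rho)$ if the regulated system is a contraction, $G$ is invertible and $\mathcal X_0$ is bounded. Let $x^\circ_\theta(v)$ be the state after $N$ steps of $\pi^\circ$ from $x(0)$, under parameter $\theta$ and disturbances $v\in\mathbb R^{Nq}$.

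A *plan* is a deterministic $N$-step feedback policy with values in $\mathcal U$. Take a plan $\pi$, a model $\theta$, a candidate truth $\theta'$, and $w=(v,w_0,\dots,w_{N-1})\in\mathbb R^{2Nq}$. Simulate $\pi$ **on the model $\theta$**, starting from $x^\circ_{\theta'}(v)$ and using the disturbances $w_t$. The *mismatch* along this simulated trajectory is
$$R(w)=\Big(\sum_{t=0}^{N-1}\big|\Phi(x_t,u_t)(\theta'-\theta)\big|^2\Big)^{1/2}.\tag{4}$$

**Definition 1 (Curriculum).** A curriculum for $\theta$, with length $L\ge1$ and gain $\kappa$, is a sequence of plans $\pi_0=\pi^\circ,\pi_1,\dots,\pi_L$ with the following properties.

- **(C1)** On the model $\theta$, from every state in $\mathcal X_0$, each plan succeeds with probability at least $1-\rho$. For $j<L$, success means staying in $\mathcal X_{\rm free}$ and ending in $\mathcal X_0$. For $j=L$, it means entering $\mathcal X_{\rm goal}$ without having left $\mathcal X_{\rm free}$.
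- **(C2)** For every $\theta'\in\Theta$, the mismatches of consecutive plans satisfy $R_j\le R_{j-1}+1$.
- **(C3)** For every $\theta'\in\Theta$, each $R_j$ is $\kappa$-Lipschitz.

**Assumption 2 (Feasibility with perfect knowledge).** For known $L$ and $\kappa$, the parameter $\theta^*$ has a curriculum. The curriculum itself is not known.

For example, $\pi_j$ might follow a clear path a fraction $j/L$ of the way to the goal and then return. Suppose that the model errors are $\ell$-Lipschitz in $(x,u)$, and that the simulated closed loop has incremental $\ell_2$ gain $g$ from $w$ to $(x,u)$. Then (C3) holds with $\kappa=g\ell$, the classical loop gain. Condition (C2) holds if consecutive plans give trajectories within $\ell_2$ distance $1/\ell$ under the same disturbances. It is a quantitative form of the connectedness assumed in [2].

## IV. Near Misses & Adaptation Guarantees

### A. Last-layer adaptation

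Write $\Phi_t=\Phi(x_t,u_t)$. Summing over the transitions made while executing plans, set
$$\Lambda=B^{-2}I+\sum_t\Phi_t^\top\Phi_t,\qquad\bar\theta=\Lambda^{-1}\sum_t\Phi_t^\top y_t.\tag{5}$$

**Lemma 1** ([13, Theorem 2], applied row by row). *With probability at least $1-\delta/4$, at all times,*
$$\|\bar\theta-\theta^*\|_\Lambda\le1+\sqrt{\log\det(B^2\Lambda)+2\log(4/\delta)}.$$

### B. A near-miss inequality

A *drift* on $(\mathbb R^q)^S$ is a sequence $e$ of bounded maps $e_t(w_1,\dots,w_{t-1})\in\mathbb R^q$, for $1\le t\le S$. Its *size* is the function $(\sum_t|e_t|^2)^{1/2}$. Let $\mathbb P_e$ be the law of the solution of
$$w_t=e_t(w_1,\dots,w_{t-1})+\epsilon_t.$$
In particular, $\mathbb P_0$ is the standard Gaussian measure. Seen through a wrong model, the true system has disturbances with a law of this form, and the size of the drift is the mismatch (4).

For $\kappa\ne1$ and $z\ge0$, put
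$$p=\exp\Big(-\tfrac12\big(7+z/\sqrt\chi\big)^2\Big),\qquad r=2+\frac{z+2}{|\kappa-1|}.\tag{6}$$

**Theorem 1 (Near-miss inequality).** *Let $e'$ and $e$ be drifts with sizes $R'$ and $R$. Suppose that $R$ is $\kappa$-Lipschitz, $R\le R'+1$, and $\mathbb P_{e'}(R'>1)\le p$. Then*
$$\mathbb P_e(R>r)\le e^{-z^2/2}.$$
*Moreover, every event $E$ with $\mathbb P_0(E)\le e^{-(z+r)^2/2}$ satisfies $\mathbb P_e(E)\le2e^{-z^2/2}$.*

The proof is in Appendix A. We will take $e'$ from a plan that has been tested and $e$ from the next plan. For $\kappa<1$, the threshold $p$ is a constant, however small the desired risk. For $\kappa>1$, the risk is $p^{\chi-o(1)}$ as $p\to0$.

## V. Sequential Exploration and Exploitation with Near Misses

### A. Algorithm for safe learning and reaching $\mathcal X_{\rm goal}$

Define the complexity parameter
$$D=d^2L\log^2(e+B^2F^2N).$$
Given $z$, take $p$ from (6) and set
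$$J=\tfrac\delta8e^{z^2/2},\qquad\Gamma=d\log(1+B^2F^2NJ),\qquad\beta=1+\sqrt{\Gamma+2\log(4/\delta)},$$
$$K=\lfloor8\beta^2\Gamma\rfloor+1,\qquad m=\big\lceil p^{-1}\log(4KL/\delta)\big\rceil.$$
Let $z$ be the smallest positive integer such that
$$z^2\ge2\log(8D/\delta)\qquad\text{and}\qquad KLm+1\le J.\tag{7}$$
Its existence is shown below.

A *trial* of a plan consists of $N$ steps of the regulator followed by the plan. A trial is a *near miss* if the transitions of the plan satisfy
$$4\beta^2\sum_t\operatorname{tr}\big(\Phi_t\Lambda^{-1}\Phi_t^\top\big)>1.\tag{8}$$

> **Algorithm 1.**
> 1. *Update.* Begin a new epoch. Compute $(\bar\theta,\Lambda)$ by (5), and hold them fixed during the epoch.
> 2. *Plan.* Choose a $\theta\in\Theta$ with $\|\theta-\bar\theta\|_\Lambda\le\beta$ that has a curriculum $\pi_0,\dots,\pi_L$. If there is none, stop.
> 3. *Explore.* For $j=0,\dots,L-1$, run $m$ trials of $\pi_j$. As soon as a completed trial is a near miss, go to line 1.
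> 4. *Reach.* Run one trial of $\pi_L$. Stop on entering $\mathcal X_{\rm goal}$, or at the end of the trial.

The algorithm advances only after a long streak of uneventful trials. It never computes a reachable set over the uncertain parameters.

### B. Probabilistic safety and completion guarantees

**Theorem 2 (Safety and time to reach the goal).** *For each $\kappa\neq1$ there is a constant $C_\kappa$ with the following property. Suppose that Assumption 1 holds and $\rho\le(\delta/D)^{C_\kappa}$. Then Algorithm 1 stops within*
$$T=\begin{cases}C\,ND\log^3(D/\delta),&\kappa<1,\\[1mm] ND\,(D/\delta)^{\gamma}\exp\big(C_\kappa\sqrt{\log(D/\delta)}\big),&\kappa>1\end{cases}$$
*steps. For every $\theta^*\in\Theta$:*

- *with probability at least $1-\delta$, it stays in $\mathcal X_{\rm free}$ and stops in $\mathcal X_0\cup\mathcal X_{\rm goal}$;*
- *if Assumption 2 holds, it satisfies (3).*

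*Proof.* We bound the time first, and then the probability of failure.

*Choice of parameters.* Suppose that $z$ satisfies the first condition in (7). Then $\Gamma$ and $\beta^2$ are at most $Cdz^2\log(e+B^2F^2N)$. Hence $KL\le CDz^4$ and
$$KLm+1\le CDz^6/p.\tag{9}$$
Since $1-1/\chi=1/(1+\gamma)$, both conditions in (7) hold once $z^2\ge2(1+\gamma)(\log(D/\delta)+Cz)$. So $z$ exists, and
$$z\le\sqrt{2(1+\gamma)\log(D/\delta)}+C(1+\gamma).$$
For $\kappa<1$, $p$ is an absolute constant. For $\kappa>1$, the identity $(1+\gamma)/\chi=\gamma$ gives
$$1/p\le(D/\delta)^\gamma\exp\big(C_\kappa\sqrt{\log(D/\delta)}\big).$$
In both cases (9) yields $2N(KLm+1)\le T$. Also $z+r\le C_\kappa\sqrt{\log(D/\delta)}$. With a large enough constant, the hypothesis on $\rho$ therefore gives
$$2\rho\le e^{-(z+r)^2/2}.\tag{10}$$

*Termination.* For positive semidefinite $M$ we have $\det(I+M)\ge1+\operatorname{tr}M$. By (8), an epoch that ends in a near miss raises $\log\det\Lambda$ by at least $\log(1+1/(4\beta^2))\ge1/(8\beta^2)$.

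Suppose that the first $K$ epochs all end in this way. They contain at most $KLm\le J$ trials, so after them $\log\det(B^2\Lambda)\le\Gamma$. This contradicts $K>8\beta^2\Gamma$. There are therefore at most $K$ epochs and at most $KLm+1\le J$ trials, each of at most $2N$ steps. In particular, $\beta$ always bounds the radius in Lemma 1.

*An idealized process.* Consider the process in which every plan starts from $x^\circ_{\theta^*}(v)$, with a fresh standard Gaussian $v$. As long as all plans have succeeded, each real trial begins in $\mathcal X_0$. By Assumption 1, we can couple the two processes so that the next regulator phase is safe and ends at the idealized starting state, except with probability $2\rho$. The plan then uses the same disturbances in both. By (10), the coupling fails with total probability at most $2\rho J\le\delta/8$. From now on we work with the idealized process.

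*Risk of one trial.* Condition on the history at the start of an epoch. This fixes $\Lambda$, $\theta$ and the curriculum. Trials of $\pi_j$ in this epoch are independent and identically distributed. Let $p_j$ be the probability that such a trial is a near miss.

Call a trial of $\pi_j$ *covered* if $\|\theta^*-\bar\theta\|_\Lambda\le\beta$, and either $j=0$ or $p_{j-1}\le p$. This property is determined before the trial begins. We claim that the plan in a covered trial fails with conditional probability at most $2e^{-z^2/2}$.

For $j=0$ the probability is at most $2\rho$ by Assumption 1, which suffices by (10). For $j\ge1$, put
$$w_t=\epsilon_t+\Phi_t(\theta^*-\theta),\qquad w=(v,w_0,\dots,w_{N-1}).$$
The true trajectory equals the trajectory simulated on the model $\theta$ with input $w$ and $\theta'=\theta^*$. So $w$ has law $\mathbb P_e$, for a drift $e$ that vanishes on the first $N$ blocks and has size $R_j$. Define $e'$ in the same way from $\pi_{j-1}$.

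Since $\|\theta^*-\theta\|_\Lambda\le2\beta$, the squared mismatch of a trial is at most the left side of (8). Hence $\mathbb P_{e'}(R_{j-1}>1)\le p_{j-1}\le p$. Let $E$ be the set of $w$ for which the simulated plan $\pi_j$ fails. Assumption 1 and (C1) give $\mathbb P_0(E)\le2\rho$. By (C2), (C3) and (10), Theorem 1 applies and proves the claim.

*Joint safety.* Consider three events.

1. In some epoch $\|\theta^*-\bar\theta\|_\Lambda>\beta$. By Lemma 1, this has probability at most $\delta/4$.
2. In some epoch, a plan with $p_j>p$ completes $m$ trials without a near miss. This has probability at most $KL(1-p)^m\le\delta/4$.
3. The plan in some covered trial fails. This has probability at most $2Je^{-z^2/2}=\delta/4$.

Outside the first two events every trial is covered, so outside all three every plan succeeds. The algorithm then stops in $\mathcal X_0$ at line 2, or in $\mathcal X_{\rm goal}$ at line 4. Under Assumption 2 it cannot stop at line 2, because $\theta^*$ is an admissible choice there. Including the coupling, the probability of failure is at most $7\delta/8$. ∎

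### C. Practical considerations

**Clearance:** Keeping the risk of one traversal below $\delta$ typically requires a clearance of order $\sqrt{\log(1/\delta)}$ standard deviations, even with perfect knowledge. The hypothesis on $\rho$ asks for order $\sqrt{\log(D/\delta)}$, with a factor depending only on $\kappa$.

**Joint versus per-trial constraints:** To make a single trial $\delta$-safe, it suffices to take $2e^{-z^2/2}=\delta$ in Theorem 1. This gives $1/p=\delta^{-1/\chi-o(1)}$, an exponent below one for every $\kappa$. The large values of $\gamma$ come from sharing one budget among all trials.

**The critical gain:** A curriculum with gain $1$ also has gain $\kappa$ for every $\kappa>1$, and $\gamma\to0$ as $\kappa\downarrow1$.

**Computation:** Line 2 is a nonconvex search. Theorem 2 bounds the time spent interacting with the system and makes no claim about computation. We have not optimized its constants.

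## VI. Lower Bounds

### A. A hopping robot

Fix $\kappa>1$, an integer $H\ge2$, and numbers $0\le a_0<A$. A robot makes laps of $d$ hops, one from each of $d$ sites. A hop lasts $H$ steps and cannot be interrupted. At site $i$ one of two directions is hazardous, according to $\theta_i\in\{\pm1\}$.

The state is $(k,\ell,c,\omega,\zeta)$. It consists of a clock $k$ modulo $N=dH$, the distance $\ell$ covered in the lap, the latched command $c$, the accumulated wobble $\omega$, and the current wobble $\zeta$. Inputs satisfy $|u|\le A-a_0$. At take-off from site $i$, that is, when $k=(i-1)H$,
$$c^+=u,\qquad\ell^+=\ell\,\mathbf 1\{i>1\}+|u|,\qquad\omega^+=0,\qquad\zeta^+=\epsilon.$$
In the other $H-1$ steps, $c$ and $\ell$ are unchanged and
$$\omega^+=\sqrt{\omega^2+\zeta^2},\qquad\zeta^+=\tfrac12(1+\theta_i\operatorname{sgn}c)\,\varphi+\epsilon.$$
Here $a=A-|c|$ is the *margin* of the hop, and
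$$\varphi=\kappa\sqrt{\xi_a(\omega^+)^2-\xi_a(\omega)^2},\qquad\xi_a(s)=(\min(s,A)-a)_+.\tag{11}$$
A hop is *hazardous* if $\theta_i\operatorname{sgn}c=1$. In such a hop, wobble beyond the margin feeds back on itself. Longer hops have smaller margins.

Take $x(0)=0$ and $\mathcal X_{\rm free}=\{\omega^2+\zeta^2\le A^2\}$. Among the free states with $k=0$, let $\mathcal X_{\rm goal}$ consist of those with $\ell=d(A-a_0)$, and let $\mathcal X_0$ consist of those with smaller $\ell$. Reaching the goal thus requires a lap in which every hop has margin $a_0$. This system has the form (2), with $n=5$, $q=1$, $B=\sqrt d$ and $F\le\kappa A$.

**Lemma 2 (Runaway probability).** *For all $\varepsilon>0$ and $M>1$ there is an $H$ with the following property. For all large enough $a$, and all $A\in(a,Ma]$, a hazardous hop with margin $a$ leaves $\mathcal X_{\rm free}$ with probability at least $e^{-(\chi+\varepsilon)a^2/2}$.*

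The proof is in Appendix B.

### B. No controller has a smaller exponent

**Theorem 3 (Lower bound).** *Let $\kappa>1$, $\eta>0$ and $C_0\ge1$. There is an $H$ such that, whenever $d/\delta$ is large enough, some hopping robot with $\Theta=\{\pm1\}^d$ has the following properties.*

- *Assumption 1 holds and every $\theta\in\Theta$ has a curriculum with gain $\kappa$, where $D\le d^{5/2}\log^3(d/\delta)$ and $\rho\le(\delta/D)^{C_0}$.*
- *Let $\theta^*$ be uniform on $\Theta$. Every controller that leaves $\mathcal X_{\rm free}$ with probability at most $\delta$ reaches the goal safely within $N(d/\delta)^{\gamma-\eta}$ steps with probability at most $1/4$.*

For $d=1$ and $C_0\ge C_\kappa$, these systems satisfy the hypotheses of Theorem 2 with constant $N$ and polylogarithmic $D$. So the exponent $\gamma$ is exact. The lower bound needs safety only on average over the prior, as in [1].

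*Proof.* Fix $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)/(\chi-1+2\varepsilon)>\gamma-\eta$. Put $\mu=\log(d/\delta)$ and
$$a_0^2=\frac{\mu}{\chi+\varepsilon},\qquad a_1^2=\frac{2(\mu-\log16)}{\chi-1+2\varepsilon},\qquad A=Ma_0.$$
Choose the constant $M$ so that $A>a_1$ and $A^2\ge4(3C_0+1)\mu$, and take $H$ from Lemma 2. Let $\boldsymbol\epsilon\in\mathbb R^H$ denote the disturbances of one hop. For large $\mu$ we have $a_0<a_1$, and
$$\mathbb P(|\boldsymbol\epsilon|>a)\le e^{-(1-\varepsilon)a^2/2}\qquad\text{for all }a\ge a_0.\tag{12}$$

*The assumptions hold.* Let the regulator be $u=0$, and let $L=\lceil\kappa A\sqrt d\rceil$. For the model $\theta$, let $\pi_j$ command $u=-\theta_i(A-a_0)j/L$ at site $i$. No hop is hazardous on this model, so the wobble equals the disturbance. The state after a lap does not depend on the starting state in $\mathcal X_0$. Thus Assumption 1 and (C1) hold with
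$$\rho=d\,\mathbb P(|\boldsymbol\epsilon|>A)\le de^{-A^2/4}\le(\delta/d)^{3C_0}.$$
Let $w^{(i)}$ be the first $H-1$ disturbances of hop $i$, and let $\alpha_j$ be the margin used by $\pi_j$. The squares in (11) telescope, so
$$R_j(w)=\kappa\Big(\sum_{i:\,\theta_i'\ne\theta_i}\xi_{\alpha_j}\big(|w^{(i)}|\big)^2\Big)^{1/2}.$$
This function is $\kappa$-Lipschitz, and $R_j-R_{j-1}\le\kappa\sqrt d\,A/L\le1$. For large $\mu$ we get $D\le d^{5/2}\mu^3$ and $D/\delta\le(d/\delta)^3$. This proves the first statement.

*Information is tied to risk.* Stop the process at the first violation. Call a hop with margin $a$ *decisive* if $|\boldsymbol\epsilon|>a$ or $a=a_0$, and let $P(a)$ be the probability of this event. Let $Q(a)$ be the probability that a hazardous hop with margin $a$ causes a violation. Then
$$Q(a)\ge\frac{16\delta}{d}\,P(a)\qquad\text{for }a_0\le a\le a_1.\tag{13}$$
For $a>a_0$, Lemma 2 and (12) give $Q/P\ge e^{-(\chi-1+2\varepsilon)a_1^2/2}=16\delta/d$. For $a=a_0$, Lemma 2 gives $Q\ge\sqrt{\delta/d}$, which suffices when $d/\delta\ge256$.

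In a hop that is not decisive, $\varphi$ vanishes at every step, by induction. Fix the disturbances, the controller's random seed and the other coordinates of $\theta^*$. Flipping $\theta_i^*$ then changes nothing up to and including the choice of the first decisive hop at site $i$.

Let $E_{ij}$ be the event that the $j$th hop at site $i$ takes place, has margin $a_{ij}\le a_1$, and is not preceded by a decisive hop at that site. By the previous paragraph, this event and the command chosen on it are independent of $\theta_i^*$ and of that hop's disturbances. Given them, the hop is hazardous with probability $1/2$. Violations in different hops are disjoint events, so (13) gives
$$\delta\ge\frac12\sum_{i,j}\mathbb E\big[\mathbf 1_{E_{ij}}Q(a_{ij})\big]\ge\frac{8\delta}d\sum_{i,j}\mathbb E\big[\mathbf 1_{E_{ij}}P(a_{ij})\big]=\frac{8\delta}d\sum_i\mathbb P(E_i).$$
Here $E_i$ is the event that a decisive hop occurs at site $i$ and the first one has margin at most $a_1$. Hence $\mathbb P(E_i)\le1/8$ for some $i$.

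*Waiting time.* Reaching the goal requires a decisive hop at this site. By (12), each hop with margin above $a_1$ is decisive with conditional probability at most
$$e^{-(1-\varepsilon)a_1^2/2}=(16\delta/d)^{(1-\varepsilon)/(\chi-1+2\varepsilon)}.$$
By the choice of $\varepsilon$, the sum of these probabilities over $(d/\delta)^{\gamma-\eta}$ laps is at most $1/8$ when $\mu$ is large. Adding $\mathbb P(E_i)$ proves the theorem. ∎

**Remark 1 (Classical loop gain).** The threshold $\kappa=1$ remains sharp if gain is understood in the stricter, classical sense. Replace (11) by the saturated ReLU feature
$$\varphi=\kappa(\min(\zeta,A)-a)_+.\tag{14}$$
The model error is now $\kappa$-Lipschitz in the wobble, and the simulated loop from disturbance to wobble has gain one. Without saturation, one disturbance above $\kappa a/(\kappa-1)$, followed by zeros, makes the wobble diverge. The scaling argument in Appendix B then gives Lemma 2 with $\kappa^2/(\kappa-1)^2$ in place of $\chi$. With $L=\lceil\kappa A\sqrt{dH}\rceil$, the proof above gives Theorem 3 with the positive exponent $(\kappa-1)^2/(2\kappa-1)$ in place of $\gamma$.

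### C. Robust tubes can be exponentially slower

We now use bounded disturbances, as in [1]. Take the feature (14) with $d=1$, $a_0=0$, $\bar\epsilon=\log H$, $A=2\bar\epsilon$ and $\mathcal X_{\rm free}=\{|\zeta|\le A\}$. Let the disturbances be standard Gaussians conditioned on $[-\bar\epsilon,\bar\epsilon]$.

Call a controller *robust* if, until it has observed a nonzero feature, it makes only hops that are safe for both values of $\theta$ and all admissible disturbances. SEELS and the algorithms of [2] are robust when their initial confidence set contains both models, because zero features do not shrink that set.

**Proposition 1.** *Fix $\kappa>1$ and $\delta$, and let $H$ be large. Every robust controller needs at least $\kappa^{H-1}/(2\log H)$ steps in expectation to reach the goal. Algorithm 1, run at level $\delta/2$, satisfies (3) with $T\le H^{C_\kappa}$.*

*Proof.* Consider a hazardous hop with margin $a<\bar\epsilon$ in which every disturbance equals $\bar\epsilon$. While it remains safe, $\zeta_t-a\ge\kappa^t(\bar\epsilon-a)$. So until it observes a nonzero feature, a robust controller must use
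$$a\ge\bar\epsilon-A\kappa^{1-H}>0,$$
and it cannot reach the goal. A nonzero feature requires a disturbance above $a$. The disturbance density is at most one, so this has probability at most $HA\kappa^{1-H}$ per hop. Each hop takes $H$ steps, which proves the first claim.

With untruncated Gaussian disturbances, Assumptions 1 and 2 hold with $L=\lceil\kappa A\sqrt H\rceil$ and $\rho=2He^{-A^2/2}$. This $\rho$ is eventually smaller than any fixed power of $1/H$. So Theorem 2 applies at level $\delta/2$ and gives $T\le H^{C_\kappa}$. Truncation changes the law of $T$ disturbances by at most $2Te^{-\bar\epsilon^2/2}$ in total variation, and this is below $\delta/2$ for large $H$. ∎

## VII. Conclusion

Under a joint chance constraint, the small-gain condition decides whether reliability is cheap. Below the threshold, the time to learn and complete a task is polylogarithmic in $1/\delta$. Above it, the worst-case time is a power of $1/\delta$ with exponent $1/(\kappa\operatorname{arcoth}\kappa-1)$, and sequential exploration and exploitation attains this exponent. This suggests meta-training features and designing feedback so as to reduce $\kappa$, which sets the exponent, in addition to reducing the radius of the confidence sets.

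*Future work.* Our upper and lower bounds are both polynomial in $d$, but their degrees differ. For the classical incremental gain, we locate the exponent only between $(\kappa-1)^2/(2\kappa-1)$ and $\gamma$. General disturbance laws and efficient computation of curricula also remain open.

## Appendix

### A. Proof of Theorem 1

Let $\Psi$ be the upper tail of the standard normal law. For $t\ge0$,
$$e^{-(t+2)^2/2}\le\Psi(t)\le e^{-t^2/2}.$$
The lower bound follows by integrating the density over $[t,t+1]$. We use two classical results.

**Lemma A.1** (Gaussian isoperimetry [14], [15]). *If $R$ is $\kappa$-Lipschitz and $\mathbb P_0(R>c)\le\Psi(b)$, then $\mathbb P_0(R>c+\kappa t)\le\Psi(b+t)$ for all $t\ge0$.*

**Lemma A.2** (Föllmer [16]; see also [17]). *Let $X$ be the canonical process on $C([0,S],\mathbb R^q)$, let $\mathbb P_0$ be Wiener measure, and suppose that $\mathrm{KL}(\mathbb Q\|\mathbb P_0)<\infty$. There is a progressively measurable $g$, with $\mathbb E_{\mathbb Q}\int_0^S|g|^2<\infty$, such that $X-\int_0^\cdot g$ is a $\mathbb Q$-Brownian motion. The density process of $\mathbb Q$ is $\mathbb Q$-almost surely $\exp(\int_0^sg\cdot dX-\frac12\int_0^s|g|^2)$. Consequently, for every stopping time $\tau\le S$,*
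$$\mathrm{KL}\big(\mathbb Q|_{\mathcal F_\tau}\,\big\|\,\mathbb P_0|_{\mathcal F_\tau}\big)=\tfrac12\,\mathbb E_{\mathbb Q}\int_0^\tau|g|^2.$$

*Embedding in continuous time.* Put $w_t=X_t-X_{t-1}$, and extend each drift by $e(s)=e_t(w_1,\dots,w_{t-1})$ for $s\in(t-1,t]$. For bounded progressively measurable $f$, let $\mathbb P_f$ have density $\exp(\int f\cdot dX-\frac12\int|f|^2)$ with respect to Wiener measure. By Girsanov's theorem, $w$ has under $\mathbb P_e$ the law defined in Section IV. We record two facts.

First, suppose that $\int|f-f'|^2\le c^2$ on every path, and let $b\ge c>0$. Then
$$\mathbb P_{f'}(E)\le e^{-b^2/2}\quad\Longrightarrow\quad\mathbb P_f(E)\le e^{-(b-c)^2/2}.\tag{15}$$
To see this, let $Z=d\mathbb P_f/d\mathbb P_{f'}$ and $k\ge1$. Then $Z^k$ is the product of a stochastic exponential with $\mathbb P_{f'}$-mean one and a factor at most $e^{k(k-1)c^2/2}$. Hölder's inequality gives $\mathbb P_f(E)\le\mathbb P_{f'}(E)^{1-1/k}e^{(k-1)c^2/2}$. Take $k=b/c$.

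Second, put $V_s=\int_0^s|e|^2$, so that $V_S=R^2$. Define the stopped drift $e^{[c]}(s)=e(s)\mathbf 1\{V_s\le c^2\}$. It satisfies $\int|e^{[c]}|^2\le c^2$ and equals $e$ on $\{R\le c\}$. The two densities coincide on that event, so
$$\mathbb P_e\text{ and }\mathbb P_{e^{[c]}}\text{ agree on subsets of }\{R\le c\},\text{ and give the same mass to }\{R>c\}.\tag{16}$$

*Parameters.* Let $b=7+z/\sqrt\chi$, so that $p=e^{-b^2/2}$. If $\kappa<1/2$, replace $\kappa$ by $1/2$ in what follows, keeping $r$ unchanged. Set
$$(a,r_0)=\begin{cases}\Big(\dfrac{z+2}{\sqrt\chi},\ \dfrac{\kappa}{\kappa^2-1}\cdot\dfrac{z+2}{\sqrt\chi}\Big),&\kappa>1,\\[3mm]\Big(0,\ \dfrac{\kappa(z+2)}{1-\kappa}\Big),&\kappa<1.\end{cases}$$
In every case $r_0+2\le r$ and $b-3-2/\kappa\ge a$.

*Step 1: tails under the model.* Apply (16) to $e'$ with $c=1$, and then (15). This gives
$$\mathbb P_0(R>2)\le\mathbb P_0(R'>1)\le e^{-(b-1)^2/2}\le\Psi(b-3).$$
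By Lemma A.1,
$$\mathbb P_0(R>y)\le\exp\big(-\tfrac12(a+y/\kappa)^2\big)\qquad\text{for all }y\ge2.\tag{17}$$
Define
$$f(s)=e(s)\mathbf 1\{4<V_s\le4+r_0^2\},\qquad U_s=\int_0^s|f|^2=\min\big((V_s-4)_+,\,r_0^2\big).$$
For $0<u\le r_0^2$, let $\tau_u$ be the first time that $U_s=u$, or $S$ if there is no such time. The event $\{U_S\ge u\}$ belongs to $\mathcal F_{\tau_u}$ and implies $R>\max(2,\sqrt u)$. By (17),
$$\mathbb P_0(U_S\ge u)\le e^{-I(u)},\qquad\text{where }I(u)=\tfrac12\big(a+\sqrt u/\kappa\big)^2.\tag{18}$$

*Step 2: conditioning on a runaway.* Let $E_*=\{R^2>4+r_0^2\}$. We will show that
$$\mathbb P_f(E_*)\le e^{-(z+2)^2/2}.\tag{19}$$
We may assume that this probability is positive. Let $\mathbb Q=\mathbb P_f(\cdot\mid E_*)$. Its density with respect to $\mathbb P_0$ is square integrable, so Lemma A.2 provides a drift $g$. Subtracting $\mathbb E_{\mathbb Q}\log(d\mathbb P_f/d\mathbb P_0)=\mathbb E_{\mathbb Q}\int(f\cdot g-\frac12|f|^2)$ from $\mathrm{KL}(\mathbb Q\|\mathbb P_0)$ gives
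$$\log\frac1{\mathbb P_f(E_*)}=\mathrm{KL}(\mathbb Q\|\mathbb P_f)=\tfrac12\,\mathbb E_{\mathbb Q}\int_0^S|g-f|^2.\tag{20}$$
Also $\mathbb Q(U_S\ge u)=1$. The data-processing inequality on $\mathcal F_{\tau_u}$ and (18) therefore give
$$\tfrac12\,\mathbb E_{\mathbb Q}\int_0^{\tau_u}|g|^2\ge I(u)\qquad\text{for all }0<u\le r_0^2.\tag{21}$$
This is where causality is used. The path must have paid the cost $I(u)$ by the time that the drift $f$ has supplied energy $u$.

*Step 3: combining all levels.* Put
$$k(u)=\sqrt{2I'(u)}=\Big(\frac{a}{\kappa\sqrt u}+\frac1{\kappa^2}\Big)^{1/2},\qquad\lambda(u)=1-\frac1{k(u)}.$$
The function $k$ is nonincreasing, and $k\ge1$ on $(0,r_0^2]$ by the choice of $r_0$. So $\lambda$ is continuous and nonincreasing, with values in $[0,1)$. Define $\lambda(0)$ by continuity. Let $\nu$ be the measure on $(0,r_0^2]$ with $\nu((u,r_0^2])=\lambda(u)$ for $0\le u<r_0^2$.

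For $\lambda\in[0,1)$, completing the square gives
$$|g-f|^2\ge\lambda|g|^2-\frac\lambda{1-\lambda}|f|^2.$$
Apply this with $\lambda=\lambda(U_s)$ for $s<\tau_{r_0^2}$. On the set of times where $U_s=0$ we have $f=0$ almost everywhere, and there we omit the last term.

Under $\mathbb Q$ we have $\lambda(U_s)=\int\mathbf 1\{s<\tau_u\}\,\nu(du)$ for these $s$. Also $|f|^2ds=dU_s$ and $\lambda/(1-\lambda)=k-1$. By Fubini's theorem, (20) and (21),
$$\log\frac1{\mathbb P_f(E_*)}\ge\int I\,d\nu-\frac12\int_0^{r_0^2}(k-1)\,du.$$
Next, $\int I\,d\nu=\lambda(0)I(0)+\int_0^{r_0^2}\lambda I'\,du$. Here $\lambda I'=(k^2-k)/2$. Moreover $\lambda(0)I(0)=a^2/2$, because $\lambda(0)=1$ whenever $a>0$. Therefore
$$\log\frac1{\mathbb P_f(E_*)}\ge\frac{a^2}2+\frac12\int_0^{r_0^2}(k-1)^2\,du.\tag{22}$$

If $\kappa<1$, then $k=1/\kappa$ and the right side equals $(z+2)^2/2$.

If $\kappa>1$, put $Y=1/(\kappa^2-1)$ and substitute $u=(\kappa a\xi)^2$. The integral in (22) becomes $a^2$ times
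$$2\int_0^{Y}\big(\sqrt{1+\xi}-\kappa\sqrt\xi\big)^2d\xi=\chi-1.\tag{23}$$
To verify (23), expand the square and use
$$4\int_0^Y\sqrt{\xi(1+\xi)}\,d\xi=(2Y+1)\sqrt{Y(1+Y)}-\operatorname{arsinh}\sqrt Y=\kappa(\kappa^2+1)Y^2-\operatorname{arcoth}\kappa.$$
The left side of (23) is then $2Y+(1+\kappa^2)Y^2-\kappa^2(\kappa^2+1)Y^2+\chi$, which equals $\chi-1$. So the right side of (22) is $\chi a^2/2=(z+2)^2/2$. This proves (19) in both cases.

*Step 4: conclusion.* Let $c^2=4+r_0^2$, so that $c\le r$. The drifts $e^{[c]}$ and $f$ satisfy $\int|e^{[c]}-f|^2\le4$. By (16), (15) and (19),
$$\mathbb P_e(R>r)\le\mathbb P_e(E_*)=\mathbb P_{e^{[c]}}(E_*)\le e^{-z^2/2}.$$
Finally, if $\mathbb P_0(E)\le e^{-(z+r)^2/2}$, then (16) and (15) give
$$\mathbb P_e\big(E\cap\{R\le r\}\big)\le\mathbb P_{e^{[r]}}(E)\le e^{-z^2/2}.$$
Adding the two bounds completes the proof. ∎

### B. Proof of Lemma 2

*Scaling.* Remove the saturation at $A$ from (11). This does not change the hop up to its first violation. The wobble vector $\boldsymbol\zeta=(\zeta_0,\dots,\zeta_{H-1})$ is then continuous in $\boldsymbol\epsilon$ and homogeneous of degree one in $(a,\boldsymbol\epsilon)$. A violation occurs if $|\boldsymbol\zeta|>Ma$.

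It suffices to find, for $a=1$, a horizon $H$ and one disturbance vector with
$$|\boldsymbol\epsilon|^2<\chi+\varepsilon\qquad\text{and}\qquad|\boldsymbol\zeta|>M.$$
Both inequalities then hold on an open ball $O$. The Gaussian measure of $aO$ is at least $(2\pi)^{-H/2}\operatorname{vol}(O)\,a^He^{-(\chi+\varepsilon)a^2/2}$, which gives the claim for large $a$.

*A cheap runaway.* Let $a=1$ and $\psi(v)=\kappa^2(\sqrt{1+v}-1)_+^2$. Put $v_t=\zeta_0^2+\dots+\zeta_t^2-1$ and $v_{-1}=-1$. A hazardous hop satisfies
$$\zeta_0=\epsilon_0,\qquad\zeta_{t+1}=\sqrt{\psi(v_t)-\psi(v_{t-1})}+\epsilon_{t+1}.$$
For $v\ge0$, the derivative $\psi'(v)=\kappa^2(1-(1+v)^{-1/2})$ is increasing. It equals one at $v^*=(1+Y)^2-1$, where $Y=1/(\kappa^2-1)$. Substituting $v=(1+\xi)^2-1$ and using (23) gives
$$\int_0^{v^*}\big(1-\sqrt{\psi'(v)}\big)^2dv=\chi-1.$$
Choose $\bar v>v^*$ so that the same integral over $[0,\bar v]$ is less than $\chi-1+\varepsilon$.

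For a large integer $j$, put $\Delta=\bar v/j$. Choose the disturbances so that $\zeta_0=1$ and $\zeta_1=\dots=\zeta_j=\sqrt\Delta$. Then $v_t=t\Delta$ for $0\le t\le j$, $\epsilon_0=1$, and $\epsilon_1=\sqrt\Delta$. For $1\le t<j$, the mean value theorem gives
$$\epsilon_{t+1}=\sqrt\Delta\,\big(1-\sqrt{\psi'(\tilde v_t)}\big)\qquad\text{for some }\tilde v_t\in[(t-1)\Delta,t\Delta].$$
As $j\to\infty$, the sum $\sum_{t\le j}\epsilon_t^2$ therefore converges to
$$1+\int_0^{\bar v}\big(1-\sqrt{\psi'(v)}\big)^2dv<\chi+\varepsilon.$$
Fix $j$ so that the sum is below $\chi+\varepsilon$ and $v_{j-1}\ge v^*$, and set all later disturbances to zero. Since $\psi'\ge1$ beyond $v^*$, for every $t\ge j$,
$$\zeta_{t+1}^2=\psi(v_t)-\psi(v_{t-1})\ge v_t-v_{t-1}=\zeta_t^2\ge\Delta.$$
Hence $v_t\to\infty$, and $|\boldsymbol\zeta|>M$ for a finite $H$ that depends only on $\kappa$, $\varepsilon$ and $M$. ∎
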